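# A Complexity Dichotomy for Order of Magnitude Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which ways of describing numbers imprecisely allow sound, complete and efficient reasoning in graphical models. The numbers are the rationals extended by a fixed number of infinitesimals, and a language is any collection of convex sets of numbers which is closed under negation. We ask whether a sum of products of tables is necessarily positive, when each cell holds a non-negative constant or its own unknown, described in the language. This can be decided in time polynomial in the size of a junction tree if all the descriptions give signs and orders of magnitude on one scale, or if they are all ultrametric balls. For every other language it is coNP-hard, even on trees (with unbounded domain sizes). For both tractable kinds of description we also give a sound and complete method, polynomial in the same sense, for comparing two policies in an influence diagram when they share the same unknown probabilities and utilities.

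## 1 Introduction

The order of magnitude calculus of [Wilson, 95] represents a number by its sign and a power of an infinitesimal. It provides a decision theory for the ranking functions of [Spohn, 88], improving on that of [Pearl, 93]. The calculus is distributive, which permits local computation, and it is sound and complete for formulae in which no unknown is repeated. Wilson ends by suggesting several more expressive calculi, and by raising the possibility that distributivity or completeness might then be lost. Behind this lies a general question: what can be said about unknown numbers if all the consequences are to be found efficiently? We answer it for the question of whether the value of a network of tables must be positive.

Section 2 defines the problem and states the main theorem. Suppose that known non-negative numbers can be used, and that the language consists of convex sets and is closed under negation. With one infinitesimal there are then exactly three maximal tractable languages, unless P = NP. They are the language of signs, a slight extension of Wilson's calculus, and the language of truncated expansions. Adding any of Wilson's suggested new values to his calculus makes the problem coNP-hard. His suggested calculus of leading terms is tractable when used on its own, although it is not distributive.

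Sections 3 and 4 give the algorithms. Section 5 proves hardness, by an argument valid in any ordered field. No notion of order of magnitude is assumed there: one is constructed from the language, and hardness follows unless the language respects it.

Section 6 turns to decision theory. It gives a companion theorem for Bayesian networks with sets of probabilities of fixed support and non-infinitesimal imprecision, and a complete method for comparing two policies with shared unknowns.

Two lines of earlier work are closest. [Bowler and Su, 21] classify the doubly distributive hyperfields, which include the structure underlying Wilson's calculus; they obtain a valuation from an algebraic law, where we obtain one from tractability. For credal networks, tractability and hardness have been studied mainly in terms of the graph and the sizes of the domains [Fagiuoli and Zaffalon, 98; de Campos and Cozman, 05; Mauá et al., 13]. Here we classify the permitted descriptions instead, in the manner of [Schaefer, 78].

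## 2 Descriptions and Networks

### 2.1 Scales

Let $K$ be an ordered field. A subset of $K$ is *convex* if it contains everything between any two of its elements. A *scale* is a convex subring $O$ containing 1. Its elements are the numbers regarded as finite. Let $H$ be the set of positive units of $O$, the numbers 'of order 1', and let $\mathfrak m$ be the set of non-units, the negligible numbers.

We use some standard facts. The set $\mathfrak m$ is an ideal, and $O$ is the union of $-H$, $\mathfrak m$ and $H$, in increasing order. We have $H+H\subseteq H$ and $H+\mathfrak m\subseteq H$. The $O$-submodules of $K$, which we just call *modules*, are the non-empty convex sets invariant under negation and under multiplication by $H$. They are totally ordered by inclusion, and the elementwise product of two modules is a module. Any module strictly contained in $cO$ lies in $c\mathfrak m$.

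For computation we use $K_r=\mathbb Q(\epsilon_1,\dots,\epsilon_r)$, where $r\ge0$ is fixed and each $\epsilon_i$ is positive but below every positive element of $K_{i-1}$. So $K_1$ is Wilson's field of extended reals, with rational coefficients. Elements are written as quotients of integer polynomials, with coefficients in binary and exponents in unary.

Let $O_j$ be the set of elements of $K_r$ bounded in absolute value by an element of $K_j$. The exponents of the leading monomial give each non-zero element an order in the lexicographically ordered group $\mathbb Z^r$, and non-zero convex additive subgroups correspond to non-empty final segments of this group. By induction on $r$, each such subgroup has the form $cO_j$ for a monomial $c$. These subgroups are easily multiplied and compared. In particular, the only scales are $O_0\subset\dots\subset O_r=K_r$.

### 2.2 Two Kinds of Language

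A *description* is a non-empty convex subset of $K$. A *language* is a set $\Gamma$ of descriptions such that $-S\in\Gamma$ whenever $S\in\Gamma$.

For a scale $O$, the language $\mathrm{Ord}(O)$ consists of

(i) the *definite* descriptions $cH$, for $c\ne0$;

(ii) the *semi-definite* descriptions $c(H\cup\mathfrak m)$, for $c\neq0$;

(iii) the *null* descriptions, which are the modules.

In $K_1$ with the scale $O_0$, Wilson's values $(+,n)$, $(-,n)$ and $(0,n)$ stand for $\epsilon^nH$, $-\epsilon^nH$ and $\epsilon^nO_0$, and his zero for $\{0\}$. The only other members of $\mathrm{Ord}(O_0)$ are the whole field and the semi-definite descriptions. The latter say that a number lies in $\epsilon^nO_0$ and that its coefficient of $\epsilon^n$ is non-negative, or that it is non-positive. For the scale $O=K$ we have $\mathfrak m=\{0\}$, and $\mathrm{Ord}(K)$ is the language of signs.

The language $\mathrm{Ball}$ consists of the *balls* $a+I$, where $a\in K$ and $I$ is a convex additive subgroup. In $K_1$ these are the single numbers, the whole field, and the truncated expansions $a+\epsilon^nO_0$.

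### 2.3 Networks and their Interpretations

A *network* over $\Gamma$ consists of finitely many variables with finite domains, and finitely many tables, each indexed by some of the variables. Each cell holds either a non-negative constant or an unknown with a description from $\Gamma$. No unknown is in two cells. The constants represent known probabilities and logical constraints. The *value* of the network is

$$Z=\sum_x\prod_f f(x),$$

where $x$ ranges over configurations of all the variables and $f$ over the tables. An *interpretation* assigns to each unknown an element of its description.

The polynomial $Z$ is multilinear. An unknown may occur in exponentially many of its terms, so Wilson's completeness theorem does not apply to it.

The problem $\mathrm{POS}(\Gamma)$ is to decide whether $Z>0$ under every interpretation. Since $Z$ is affine in each unknown, replacing a set of possible values by its convex hull does not change the answer. Nothing is lost, therefore, by requiring descriptions to be convex.

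The input includes a junction tree, whose size is taken to be the total number of joint states of its nodes. Variable elimination then expresses $Z$ by polynomially many operations, each multiplying two tables or summing out a variable. Every original or intermediate table is used once, and has its variables within one node. The procedure is valid in any commutative semiring; see [Kohlas and Wilson, 08].

### 2.4 The Classification

**Theorem 1**

Fix $r\geq 0$, and let $\Gamma$ be a language over $K_r$.

(i) If $\Gamma\subseteq\mathrm{Ball}$, or $\Gamma\subseteq\mathrm{Ord}(O_j)$ for some $j$, then $\mathrm{POS}(\Gamma)$ can be solved in polynomial time, the descriptions being given in the forms above.

(ii) Otherwise $\mathrm{POS}(\Gamma)$ is coNP-hard. This holds even for networks which use at most two fixed descriptions and their negatives, whose tables have at most two variables, and whose graph is a tree of depth two.

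None of the $r+2$ languages in (i) contains another. The positive units of $O_j$ form a description only in $\mathrm{Ord}(O_j)$, and $\{1\}$ belongs only to $\mathrm{Ball}$. Unless P = NP, these are exactly the maximal tractable languages.

#### Example

[Wilson, 95, section 8] suggests the following new values in $K_1$:

- the non-negative elements of $\epsilon^nO_0$;
- the positive numbers of order greater than that of $\epsilon^n$;
- the positive numbers ranging from one order to a different one;
- the numbers with a given leading term, $\lambda\epsilon^n(1+\mathfrak m)$.

None is in $\mathrm{Ord}(O_0)$, which is the only one of the three languages containing his calculus. So adding any one of them, with its negative, gives a coNP-hard problem.

The leading terms are balls, as are the values $(0,n)$, so together these form a tractable language. Distributivity fails for it, much as in [Bowler and Su, 21, Example 1.4]. If $S=1+\mathfrak m$ then $(S-S)\mathfrak m=\epsilon^2O_0$, whereas $S\mathfrak m-S\mathfrak m=\epsilon O_0$. Thus Wilson's doubt was justified, but complete local computation remains possible.

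## 3 Completeness for Orders of Magnitude

### 3.1 Dominant Terms

Let $O$ be a scale in any ordered field $K$. Let $Z$ be a multilinear polynomial over $K$, with coefficients of either sign, whose unknowns have descriptions in $\mathrm{Ord}(O)$. Replace unknowns described by $\{0\}$ with 0. By absorbing the factors $c$ into the coefficients, we may suppose that definite unknowns range over $H$ and semi-definite ones over $H\cup\mathfrak m$.

A *term* is a monomial together with its non-zero coefficient $a$. Its *size* is the product of $aO$ with the descriptions of its null unknowns. The terms of greatest size are *dominant*.

A term is *null* if it contains a null unknown. Otherwise it is *positive* or *negative* according to the sign of $a$, and is *definite* if all its unknowns are definite and *semi-definite* if not. This gives five *kinds* of term.

**Lemma 1**

$Z>0$ under every interpretation if and only if all the dominant terms are positive and at least one of them is definite.

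*Proof.* Suppose the condition holds, and let the greatest size be $aO$, with $a>0$. Under any interpretation every term lies in $a(H\cup\mathfrak m)$, and at least one lies in $aH$. So $Z\in aH$.

Suppose the condition fails. We may assume that $Z$ is not the zero polynomial. There are two cases.

*Case 1: some dominant term $T$ is negative or null.* We first arrange that all remaining null unknowns range over $O$. If $T$ is negative, just set every null unknown to 0.

If $T$ is null, its size contains the sizes of the finitely many non-null terms. Hence it has a non-zero element $e$ such that $eO$ contains all those sizes. Write $e=a\prod_v c_v$, where $a$ is the coefficient of $T$, the product is over its null unknowns, and $c_v$ is in the description of $v$. Restrict each such $v$ to $c_vO$ and rescale it to range over $O$. Set the other null unknowns to 0. Now $T$ has size $eO$, so some null term is still dominant; call that term $T$.

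Divide $Z$ by the absolute value of the coefficient of $T$. All the coefficients are now in $O$. We may take that of $T$ to be $-1$, by negating one of its null unknowns if necessary.

Let $A$ be the sum of the absolute values of the coefficients, and let $t=1+A$, which is in $H$. Give the $d$ unknowns in $T$ the value $t$, and all the remaining unknowns the value $1/t$. By multilinearity every other monomial has value at most $t^{d-1}$. So $Z\le -t^d+At^{d-1}<0$.

*Case 2: all the dominant terms are positive and semi-definite.* Set the null unknowns to 0. Divide $Z$ by a dominant coefficient, so that the dominant coefficients are in $H$ and the others in $\mathfrak m$.

Choose a dominant term whose set $D$ of semi-definite unknowns is minimal under inclusion, and choose $v\in D$. Set the semi-definite unknowns outside $D$ to 0, and all remaining unknowns except $v$ to 1. By minimality, every surviving dominant term contains $v$. So $Z=\alpha v+\beta$, with $\alpha\in H$ and $\beta\in\mathfrak m$. The value $v=-\beta/\alpha$ is in $\mathfrak m$, and gives $Z=0$. ∎

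The last step of Case 1 is the familiar way of isolating a vertex of a Newton polytope. For Wilson's values, the lemma says that adding up the terms in his calculus is complete for any multilinear polynomial, however often its unknowns are repeated.

### 3.2 Local Computation

We now prove Theorem 1(i) for $\mathrm{Ord}(O_j)$. The product of cells for a configuration, if non-zero, has a size and a kind, defined as for terms. Since the constants are non-negative, two non-zero products involving the same unknowns differ by a positive factor. They cannot cancel: their sum has the same kind, and the larger of their sizes.

To apply Lemma 1 it is therefore enough to find, for each of the five kinds, the greatest size of a configuration of that kind, taken to be $\{0\}$ if there is none.

The kinds form a commutative monoid under multiplication. The modules form a commutative semiring under maximum and product. So the functions from kinds to modules form a commutative semiring, with pointwise maximum as addition and with multiplication

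$$(FG)(\sigma)=\max_{\tau\tau'=\sigma}F(\tau)\,G(\tau').$$

Variable elimination in this semiring gives the five sizes required. The orders which arise are sums of orders in the input, so the time taken is polynomial. ∎

## 4 Completeness for Balls

With balls, the centres can cancel exactly, and the size of each cell of an intermediate table is no longer enough information. We keep a module of whole tables instead. This adapts to valuation rings the technique of [Raz and Shpilka, 05], who maintain a basis for a space of coefficients. Modules of vectors are also used to track $p$-adic precision in [Caruso et al., 14].

An unknown described by $a+cO_j$ can be written $a+ct$, with $t$ ranging over $O_j$. The next lemma therefore completes the proof of Theorem 1(i). Its extra generality is needed in section 6.2.

**Lemma 2**

Consider a network over $K_r$ whose cells are affine functions of unknowns, with coefficients of either sign. Suppose that each unknown ranges over one of $O_0,\dots,O_r$, and that different tables have no unknown in common. Then it can be decided in polynomial time whether $Z>0$ under every interpretation.

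*Proof.* Each product contains one cell from each table, so $Z$ is multilinear. Write $Z=\sum_M c_Mt^M$, where $M$ ranges over sets of unknowns.

Apply Lemma 1 with the scale $O_0$, for which every unknown is null. It shows that $Z$ is always positive if and only if $c_\emptyset>0$, and $c_\emptyset\notin c_MO_j$ whenever $M$ contains an unknown ranging over $O_j$. We find $c_\emptyset$ by ordinary variable elimination. Now fix $j$, and call $M$ *marked* if it contains an unknown ranging over $O_j$. It suffices to find generators for the $O_0$-module spanned by the $c_M$ with $M$ marked.

Each table arising in variable elimination, with $d$ cells say, is a polynomial $\sum_M A_Mt^M$ whose coefficients $A_M$ are vectors in $K_r^d$. We represent it by two lists, each of at most $d$ of these vectors. One list is drawn from the marked coefficients and spans the same $O_0$-module as they do. The other does the same for the unmarked coefficients.

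A list with more than $d$ vectors can be shortened. Find a non-trivial linear relation $\sum_i\lambda_iA_i=0$, and delete a vector for which $|\lambda_i|$ is greatest. That vector is a combination of the others with coefficients in $[-1,1]\subseteq O_0$, so the span is unchanged. This gives the lists for the original tables.

Summing out a variable is a linear map, which we apply to both lists. When two tables are multiplied their unknowns are disjoint. The coefficient of $t^{M\cup M'}$ in the product is then the product of tables $A_MB_{M'}$, which is bilinear in its two factors. So the products of pairs of unmarked vectors form a new unmarked list, and the products of all the other pairs form a new marked list. We shorten the lists after each operation. The final marked list gives the generators required.

It remains to bound the lengths of the numbers. After multiplying each original table by a positive common denominator, its coefficients are integer polynomials in the $\epsilon_i$. Every vector in a list is an actual coefficient of an intermediate table. Each of its entries is thus a sum of at most exponentially many products, with at most one factor from each original table, and so has polynomial degree and bit length. Since $r$ is fixed, linear relations among such vectors can be found in polynomial time by fraction-free Gaussian elimination. ∎

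## 5 Hardness of All Other Languages

In this section $K$ is any ordered field. The following result includes Theorem 1(ii).

**Theorem 2**

Suppose that the language $\Gamma$ is not contained in $\mathrm{Ball}$, nor in $\mathrm{Ord}(O)$ for any scale $O$. From a formula $\varphi$ in conjunctive normal form one can construct, in polynomial time, a network over $\Gamma$ whose value is positive under every interpretation if and only if $\varphi$ is unsatisfiable. The network has the form stated in Theorem 1(ii), and its constants come from a finite set depending only on $\Gamma$.

### 5.1 The Scale of a Language

A *spread* of $\Gamma$ is a number

$$\rho=\frac{x-z}{y-z},$$

where $x\ge y$ are elements of some $S\in\Gamma$, and $z$ is strictly below every element of $S$.

If $\Gamma\not\subseteq\mathrm{Ball}$ then 2 is a spread. To see this, consider first a description which contains $2y-x$ whenever it contains $x$ and $y$. After a translation it contains 0. It is then closed under negation and doubling, and so, being convex, under addition. Hence it is a ball.

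So some $S\in\Gamma$ has elements $x,y$ with $z=2y-x\notin S$. Replacing $S$ by $-S$ if necessary, we have $x>y>z$. By convexity $z$ is below all of $S$, and $(x-z)/(y-z)=2$.

For such a language let $O_\Gamma$ be the set of numbers bounded in absolute value by a power of a spread. Since any two spreads are comparable, and 2 is a spread, this set is a scale. For the rest of this section, $O$, $H$ and $\mathfrak m$ refer to it.

**Lemma 3**

Let $\Gamma\not\subseteq\mathrm{Ball}$. If every description in $\Gamma$ is invariant under multiplication by $H$, then $\Gamma\subseteq\mathrm{Ord}(O)$.

*Proof.* Let $S\in\Gamma$. We are free to replace $S$ by $-S$.

If $0\notin S$, we may assume that its elements are positive. Taking $z=0$ shows that the ratio of any two of them is in $H$. By invariance, $S=cH$ for any $c\in S$.

If $0\in S$, let

$$I^+=\{\pm x:x\in S,\ x\ge0\},\qquad I^-=\{\pm x:x\in S,\ x\le0\}.$$

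Both are modules, and we may assume that $I^-\subseteq I^+$. If they are equal then $S$ is null.

Otherwise take any positive $c\in I^+\setminus I^-$. Then $-c$ is below all of $S$, so $(x+c)/c$ is a spread for every non-negative $x\in S$. It follows that $I^+=cO$. This holds for every choice of $c$, and no element of $c\mathfrak m$ generates $cO$. Hence $c\mathfrak m\subseteq I^-$. As $I^-$ is strictly contained in $cO$, we have $I^-=c\mathfrak m$, and $S=c(H\cup\mathfrak m)$. ∎

### 5.2 The Reduction

We use two devices, each consisting of polynomials in some unknowns.

An *amplifier of ratio $\rho$* is a polynomial which is positive under every interpretation and takes two values whose ratio is $\rho$.

A *test of cost $q$* is a pair of polynomials $g,w$ such that $w>0$ and $g+w>0$ under every interpretation, while under some interpretation $g<0$ and $w=q|g|$.

Suppose that we have both, with $\rho\ge2$ and $q\le\rho^{k_0}$ for a positive integer $k_0$. Let $\varphi$ have $n$ variables and $\ell$ clauses, and let $N(b)$ be the number of clauses falsified by $b\in\{0,1\}^n$. Put $k=k_0+n+\ell$. For each $i\le n$ and $\beta\in\{0,1\}$, let $s_{i,\beta}$ be a product of $k$ copies of the amplifier, every copy having fresh unknowns. Define

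$$Z_\varphi=\sum_{b\in\{0,1\}^n}\bigl(g+N(b)\,w\bigr)\prod_{i=1}^n s_{i,b_i}.$$

**Lemma 4**

$Z_\varphi>0$ under every interpretation if and only if $\varphi$ is unsatisfiable.

*Proof.* If $\varphi$ is unsatisfiable then $N(b)\ge1$ for all $b$, and every summand is positive.

Suppose that $b^*$ satisfies $\varphi$. Interpret the test so that $g<0$ and $w=q|g|$. There is an $s_0>0$ such that each $s_{i,\beta}$ can take either of the values $s_0$ and $\rho^ks_0$. Give it the larger value exactly when $\beta=b_i^*$. For $b\neq b^*$ the product over $i$ is then at most $\rho^{-k}$ times that for $b^*$. Hence

$$\frac{Z_\varphi}{|g|\,(\rho^ks_0)^n}\;\le\;-1+2^n\ell q\rho^{-k}\;\le\;-1+\ell\,2^{-\ell}\;<\;0.\qquad∎$$

*Proof of Theorem 2.* By Lemma 3 there are $S\in\Gamma$, $x\in S$ and $h\in H$ with $hx\notin S$. We may assume that $x>0$. We first make a test.

If $h>1$ then all of $S$ is below $hx$. Let $g$ be an unknown described by $-S$, and let $w$ be the constant $hx$. Interpreting $g$ as $-x$ shows that this is a test of cost $h$.

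If $h<1$ then all of $S$ is above $hx$. Take unknowns $v,v'$ described by $-S$, and let $g=v$ and $w=vv'/(hx)$. Then $w>0$, and

$$g+w=|v|\Bigl(\frac{|v'|}{hx}-1\Bigr)>0.$$

Interpreting both unknowns as $-x$ shows that this is a test of cost $1/h$.

In either case the cost is in $O$, so it is bounded by a power of some spread $\rho\ge2$. Let this spread be $(x'-z)/(y'-z)$, coming from $S'\in\Gamma$. If $z\le0$ then $|z|+u$, with $u$ described by $S'$, is an amplifier of ratio $\rho$. If $z>0$, take $(z+u)(z+u')$, with $u,u'$ described by $-S'$. Both factors are always negative, and changing $u$ from $-y'$ to $-x'$ multiplies their product by $\rho$. In both cases the amplifier is a product of factors $c+u$, with $c\ge0$.

It remains to represent $Z_\varphi$ by a tree. The root $J$ takes values $0,\dots,\ell$, and has Boolean children $B_1,\dots,B_n$. The table $T_i(j,\beta)$ is 0 if $j\ge1$ and setting variable $i$ to $\beta$ satisfies clause $j$, and is 1 otherwise. Thus $\prod_iT_i(j,b_i)$ is 1 if $j=0$ or $b$ falsifies clause $j$, and is 0 otherwise.

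For each factor $c+u$ of $s_{i,\beta}$, attach a Boolean leaf to $B_i$. The table on this edge has the row $(c,u)$ for $B_i=\beta$, and the row $(1,0)$ for the other value. Summing out the leaves of $B_i$ gives $s_{i,b_i}$.

Finally give $J$ a Boolean child $W$, constrained by a table of zeros and ones to be 0 exactly when $J=0$. For the first kind of test, put the table $(g,hx)$ on $W$. For the second, put the tables $(1,v')$ and $(1,1/(hx))$ on $W$, and add a table whose only cell is $v$. The resulting factor is $g$ when $J=0$ and $w$ otherwise. So the network has value $Z_\varphi$, and Lemma 4 applies. ∎

The shape of this tree, with imprecise leaves selecting the values of Boolean children of the root, is that used in the reduction for credal trees in [Mauá et al., 13]. What is new is that the two devices can be found in every language outside the list.

## 6 Decision Theory

In a decision problem, probabilities sum to 1 and negative numbers occur only as utilities. This section gives results in that setting. We work in $K_r$.

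### 6.1 Imprecise Probabilities and Imprecise Losses

Let $\mathcal P$ be a family of non-empty sets of probability vectors, and let $\mathcal U$ be a family of non-empty subsets of $K_r$. Neither convexity nor closure under negation is required.

Consider a Bayesian network in which each *row*, meaning each conditional distribution for given parent values, is either known or is an unknown member of a set in $\mathcal P$. The utility is a sum of tables, whose cells are non-negative constants or unknowns described in $\mathcal U$. The unknowns are interpreted independently. We ask whether the expected utility is positive under every interpretation.

The *ratios* of $\mathcal P$ are the numbers $p(\xi)/p'(\xi)$, where $p,p'$ belong to the same set in $\mathcal P$ and give outcome $\xi$ positive probability. Let $O$ be the least scale containing them, with positive units $H$. Say that $U\in\mathcal U$ *specifies losses only by order of magnitude* if, for each negative $u\in U$ and each $h\in H$, there is a $u'\in U$ with $u'\le hu$.

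**Theorem 3**

Suppose that the members of each set in $\mathcal P$ have a common support, and that some ratio exceeds $1+1/n$ for a positive integer $n$.

(i) If every member of $\mathcal U$ specifies losses only by order of magnitude, then the answer is unchanged when each unknown row is replaced by any one member of its set.

(ii) Otherwise the problem is coNP-hard, even given a junction tree with at most five variables in each node.

*Proof.* (i) Let $P^\circ$ be the distribution given by the chosen members. If the expected utility is always positive then it is so for $P^\circ$.

Conversely, suppose that an interpretation gives $\sum_cP(c)u_c\le0$, where $P(c)$ is the probability that utility cell $c$ is used. The distributions $P$ and $P^\circ$ have the same support, and their ratio at any configuration in it is in $H$. So there is an $h\in H$ with $P(c)/h\le P^\circ(c)\le hP(c)$ for every $c$.

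Replace each negative $u_c$ by a permitted value $u_c'\le h^2u_c$, and put $u'_c=u_c$ for the other cells. Then $P^\circ(c)u'_c\le hP(c)u_c$ for every $c$. So the new expected utility is also non-positive.

(ii) There are $U\in\mathcal U$, a negative element $-x\in U$, and $h\in H$, with all of $U$ above $-hx$. An unknown $g$ described by $U$ and the constant $w=hx$ form a test of cost $h$.

Some ratio has a power exceeding 2, so $O$ consists of the numbers bounded by powers of ratios. Choose a ratio, coming from $C\in\mathcal P$ and outcome $\xi$, with a power $\rho\ge\max(2,h)$. A product of a fixed number of independent copies of $p(\xi)$, for $p\in C$, is then an amplifier of ratio $\rho$.

Let $J,B_1,\dots,B_n$ be as in section 5.2, now independent and uniformly distributed. Give $B_i$ one child $Y$ for each copy of $p(\xi)$ in $s_{i,0}$, with both rows of $Y$ described by $C$. Add a chain of deterministic Boolean variables which checks, one $Y$ at a time, that all the $Y$ equal $\xi$ and all the $T_i(J,B_i)$ equal 1.

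The utility is 0 if the check fails. If it succeeds, the utility is $g$ for $J=0$ and $w$ otherwise. The expected utility is then $Z_\varphi/((\ell+1)2^n)$, and Lemma 4 applies. Each node of the junction tree need contain only $J$, one $B_i$, one $Y$ and two successive variables of the chain. ∎

In case (i), ordinary variable elimination reduces the question to a single linear inequality in the unknown utilities. Under the stated assumptions, then, imprecise probabilities determine a scale, and any finer bound on a possible loss makes complete reasoning hard.

### 6.2 Comparison of Policies with Shared Unknowns

Theorem 3 of [Wilson, 95] compares two options by interpreting their probabilities and utilities separately. The order of magnitude influence diagrams of [Marinescu and Wilson, 11] likewise compare policies through their expected values in the calculus. But two policies for the same problem face the same unknown world, and separate evaluation can miss a clear preference.

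#### Example

Suppose that an agent will receive a prize of utility $(+,-1)$ whatever she does, and may also accept a gift of utility $(+,0)$. Accepting and refusing both have value $(+,-1)$, so neither is preferred. Yet accepting is better under every interpretation.

Consider an influence diagram whose utility is a sum of tables $u_k$. A *policy* gives each decision as a function of its parents. We are given a junction tree in which each variable, together with its parents, lies in some node, as do the variables of each $u_k$.

An interpretation assigns a value to each probability and each utility cell, within its description, so that every row sums to 1. We assume that an interpretation exists. Policy $\pi$ is *necessarily better* than $\pi'$ if it has strictly greater expected utility under every interpretation, the same interpretation being used for both.

**Theorem 4**

Fix $r$. Whether $\pi$ is necessarily better than $\pi'$ can be decided in time polynomial in the size of the input, including the junction tree, in each of the following cases:

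(i) for one scale $O$, each probability is described by $\{0\}$ or by $cH$ with $c>0$, and each utility cell by a member of $\mathrm{Ord}(O)$;

(ii) each probability is described by $\{0\}$ or by a ball of positive numbers, and each utility cell by a ball.

*Proof.* (i) Let the non-zero probabilities $p_{R,\xi}$ in row $R$ have descriptions $c_{R,\xi}H$. Since an interpretation exists, all the $c_{R,\xi}$ are in $O$, and in each row at least one is in $H$. If the $p_{R,\xi}$ are chosen freely in their descriptions, each row therefore has its sum in $H$. Dividing by these sums gives an interpretation.

Let $f$ range over the functions which choose a possible outcome for every row. Such a function determines a configuration $x_f$ under $\pi$, and a configuration $x'_f$ under $\pi'$. The difference of the expected utilities is

$$\Delta=\sum_f\Bigl(\prod_Rp_{R,f(R)}\Bigr)\sum_k\bigl(u_k(x_f)-u_k(x_f')\bigr).$$

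This is homogeneous of degree one in each row, so normalisation does not affect its sign. We may thus treat all the unknowns as independent.

Delete the pairs $(f,k)$ for which $x_f$ and $x_f'$ use the same cell of $u_k$. Each remaining pair contributes two monomials, with coefficients $+1$ and $-1$. These monomials are multilinear and all distinct, since each determines both $f$ and the utility cell. By Lemma 1, we need only find the greatest size of a term of each kind. The kind of a term depends only on its coefficient and its utility cell.

Group the functions $f$ by the pair $(x,x')=(x_f,x_f')$. A pair arises exactly when

(a) $x$ obeys $\pi$ and $x'$ obeys $\pi'$;

(b) neither uses an outcome of probability zero;

(c) each chance variable with the same parent values in $x$ and $x'$ has the same value in both.

The pair fixes $f$ on the rows used by $x$ or $x'$, and leaves it free on the others. On a free row the greatest size is $O$, obtained by choosing an outcome with $c_{R,\xi}\in H$. So the greatest size of $\prod_Rp_{R,f(R)}$ for this pair is the product of the modules $c_{R,f(R)}O$ over the rows used, a shared row being counted once.

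This product and conditions (a)–(c) factorise, with one factor for each variable, depending only on its values and its parents' values in $x$ and $x'$. For each $k$ and each of the two signs, add a factor giving the size and kind of the signed utility cell. Make it zero when $x$ and $x'$ use the same cell of $u_k$. Variable elimination in the semiring of section 3.2, over the paired variables, now gives the sizes required. It uses the original junction tree, with the number of states of each node squared.

(ii) In each row, let the descriptions be $a_\xi+I_\xi$, and choose an outcome $\xi_0$ whose subgroup is largest. Since an interpretation exists, $1-\sum_\xi a_\xi\in I_{\xi_0}$. So the other probabilities may be chosen freely, and $1-\sum_{\xi\ne\xi_0}p_\xi$ then lies in its own ball. Every probability table is thus affine in unknowns of its own.

Add to every node of the junction tree a new variable which selects a policy and an index $k$. Let the decision tables enforce the selected policy. Replace $u_k$ by a table which equals $u_k$ when $k$ is selected, and 1 otherwise. Include a factor which is $1$ for $\pi$ and $-1$ for $\pi'$. The value of this network is the difference of the expected utilities, and Lemma 2 applies. ∎

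The paired variables in (i) form a twin network, as used for counterfactuals in [Balke and Pearl, 94]. Here its role is to remove all cancellation, so that Lemma 1 can be applied. By contrast, with sets of ordinary real probabilities, comparing two policies under shared uncertainty is coNP-hard even in acyclic Markov decision processes [Engelen et al., 26].

## 7 Discussion

Wilson designed his calculus to be no more expressive than his decision theory required. Theorem 1 shows that, for networks with known non-negative constants, it is almost as expressive as a tractable extension can be. Unless P = NP, only the semi-definite values and complete ignorance can be added. Greater precision is available with balls, but one must then give up describing a number by its sign and order alone.

The hardness proofs use one variable with a large domain, and they use the known constants. We have not classified languages when the nodes of the junction tree have a bounded number of states, or when constants are excluded. Theorem 1 also relies on closure under negation; Theorem 3 treats one important case without it.

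A further problem is to extend Theorem 1 to joint descriptions of several cells, such as the qualitative influences between the rows of a probability table. Lemma 2 already handles translates of finitely generated $O_0$-modules of vectors. It would be interesting to know which other joint descriptions are tractable.

## References

Balke, A. and Pearl, J., 94, Probabilistic evaluation of counterfactual queries, *Proc. AAAI-94*.

Bowler, N. and Su, T., 21, Classification of doubly distributive skew hyperfields and stringent hypergroups, *Journal of Algebra*; arXiv:2003.03751.

de Campos, C. P. and Cozman, F. G., 05, The inferential complexity of Bayesian and credal networks, *Proc. IJCAI-05*.

Caruso, X., Roe, D. and Vaccon, T., 14, Tracking $p$-adic precision, *LMS Journal of Computation and Mathematics* 17; arXiv:1402.7142.

Engelen, K., Junges, S., Pérez, G. A. and Suilen, M., 26, Adaptive policy portfolios for robust Markov decision processes, arXiv:2608.17929.

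Fagiuoli, E. and Zaffalon, M., 98, 2U: an exact interval propagation algorithm for polytrees with binary variables, *Artificial Intelligence* 106.

Kohlas, J. and Wilson, N., 08, Semiring induced valuation algebras: exact and approximate local computation algorithms, *Artificial Intelligence* 172.

Marinescu, R. and Wilson, N., 11, Order-of-magnitude influence diagrams, *Proc. UAI-11*; arXiv:1202.3745.

Mauá, D. D., de Campos, C. P., Benavoli, A. and Antonucci, A., 13, On the complexity of strong and epistemic credal networks, *Proc. UAI-13*; arXiv:1309.6845.

Pearl, J., 93, From conditional oughts to qualitative decision theory, *Proc. UAI-93*; arXiv:1303.1455.

Raz, R. and Shpilka, A., 05, Deterministic polynomial identity testing in non-commutative models, *Computational Complexity* 14.

Schaefer, T. J., 78, The complexity of satisfiability problems, *Proc. STOC-78*.

Spohn, W., 88, Ordinal conditional functions: a dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Kluwer.

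Wilson, N., 95, An order of magnitude calculus, *Proc. UAI-95*; arXiv:1302.4989.
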